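# A Fourth-Root Law for Dual Certificates of Overlapping Group Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive dimension reduction for the overlapping group LASSO selects groups by splitting the gradient among them with a fixed linear formula, such as the minimal-norm (OGN) certificate of Bai, Poon and Liang. Such a formula overestimates the dual norm and so activates groups needlessly. We determine how small the overestimate can be made. For the OGN certificate with $N$ groups, the worst-case factor is exactly $(1+\sqrt N)/2$, which can be exponential in the dimension $n$. For arbitrary groups and weights, we construct a linear certificate whose factor is at most $n^{1/4}$. Finite projective planes show that the exponent and the leading constant are both optimal, even among nonlinear tests that examine one group at a time. For tests that also read $k$ layers of neighbouring groups, the optimal factor has order $n^{1/(2k+4)}$. A factor $1+\varepsilon$ takes $\Theta(\varepsilon^{-1/2}\log n)$ layers when $1/n\le\varepsilon\le1/32$.

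## 1 Introduction

When groups overlap, checking that some of them can be dropped from a sparse model is itself an optimization problem. Practical methods replace it by a closed-form test. This paper determines how much accuracy such a test must give up. The model is

$$
\min_{x\in\mathbb R^n}\ \frac1{2\lambda}\|Ax-y\|^2+R(x),\qquad R(x)=\sum_{t=1}^N w_t\|x_{G_t}\|, \tag{1.1}
$$

where the nonempty groups $G_t$ cover $[n]=\{1,\dots,n\}$ and $w_t>0$.

A point $x$ solves (1.1) exactly when $\beta=A^\top(y-Ax)/\lambda$ satisfies $\langle\beta,x\rangle=R(x)$ and $R^\circ(\beta)\le1$, where $R^\circ$ is the dual norm. The inequality holds exactly when there is a splitting

$$
\beta_i=\sum_{t:\,i\in G_t}w_tu_{ti},\qquad i\in[n], \tag{1.2}
$$

whose blocks $u_t=(u_{ti})_{i\in G_t}$ have norm at most one.

The AdaDROPS scheme of Bai, Poon and Liang [2] applies this criterion to the groups outside its working set. It computes one splitting by a linear formula and activates the groups whose blocks are too large. We call the worst-case ratio of $\max_t\|u_t\|$ to $R^\circ(\beta)$ the *loss* of the formula, and ask:

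> What is the smallest loss that a linear formula can guarantee? Can a nonlinear test do better without looking beyond the group being tested?

### 1.1 Closed-form certificates

**LASSO certificate.** The simplest test compares $\|\beta_{G_t}\|$ with $w_t$ and ignores the overlap [2, 8, 15]. Lee and Xing [8] sharpen it using the groups contained in $G_t$.

**Proportional splitting.** The sufficient condition in the active-set method of Jenatton, Audibert and Bach [6] amounts to taking $u_{ti}=\beta_i/\sum_{s:\,i\in G_s}w_s$.

**OGN certificate.** On the zero groups, the certificate of [2] is the solution of (1.2) with least Euclidean norm. It is proved there to be at least as tight as the LASSO certificate. Its distance from the best splitting is not bounded there.

### 1.2 Contributions

In terms of the dimension, the best guarantee we can extract from earlier results is a loss of $\sqrt n$; see Section 5.2. Our results are as follows.

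1. The worst-case loss of the OGN certificate is exactly $(1+\sqrt N)/2$ (Proposition 3.4).

2. Every overlapping group norm has a linear certificate with loss at most $n^{1/4}$ (Theorem 3.9). Loss $(1+\varepsilon)n^{1/4}$ is reached after $O(\log\log n+\log(1/\varepsilon))$ passes over the groups. In the worst case, no linear certificate and no test reading a single group does better than $(1-o(1))n^{1/4}$ (Theorem 3.11).

3. For tests reading $k$ layers of neighbouring groups, the optimal worst-case loss is $\Theta(n^{1/(2k+4)})$ for every fixed $k$. We also determine the order of the radius needed for loss $1+\varepsilon$ (Section 4).

4. The new certificate can be used in AdaDROPS. For $A=\mathrm{Id}$, the final working set then lies between the group supports of the solutions at $\lambda$ and at $\lambda/n^{1/4}$ (Proposition 5.1).

**Paper organization.** Section 2 fixes notation. Section 3 treats linear certificates and Section 4 treats local tests. Section 5 gives the application to dimension reduction and discusses related work, and Section 6 concludes. Two proofs are deferred to the appendices.

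## 2 Mathematical background

A *system* is a family of groups with weights as in (1.1). We write $t\ni i$ for $i\in G_t$, and $\odot$ for the entrywise product. The restriction $x_S$ is extended by zero when needed.

Let $p=\sum_t|G_t|$, and let $Lx=(w_tx_{G_t})_t\in\mathbb R^p$ be the lifting operator. Then (1.2) reads $L^\top u=\beta$. With $\|u\|_{\infty,2}=\max_t\|u_t\|$, norm duality gives

$$
R^\circ(\beta)=\max_{R(x)\le1}\langle\beta,x\rangle=\min_{L^\top u=\beta}\|u\|_{\infty,2}. \tag{2.1}
$$

Both $R$ and $R^\circ$ depend only on the absolute values of the entries, and are nondecreasing in them. We put $r_i=\sum_{t\ni i}w_t=R(e_i)$.

For $S\subseteq[n]$, let $S^+$ be the union of the groups that meet $S$. The balls around group $t$ are

$$
B_0(t)=G_t,\qquad B_{k+1}(t)=B_k(t)^+.
$$

Given $x\in\mathbb R^n$, define

$$
\eta_t=\|x_{G_t}\|,\qquad h_i=\sum_{t\ni i,\ \eta_t>0}\frac{w_t}{\eta_t},\qquad \mu_i=x_i^2h_i,\qquad \mu(S)=\sum_{i\in S}\mu_i .
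$$

We call $\mu_i$ the mass of coordinate $i$. Group $t$ contributes a total mass $w_t\eta_t$, all of it inside $G_t$. Hence

$$
\mu([n])=R(x),\qquad \sum_{t:\,G_t\cap S\ne\emptyset}w_t\eta_t\le\mu(S^+). \tag{2.2}
$$

## 3 Linear certificates for overlapping group LASSO

### 3.1 The loss of a certificate

**Definition 3.1 (Linear certificate).** A linear certificate is a linear map $C:\mathbb R^n\to\mathbb R^p$ with $L^\top C=\mathrm{Id}$. Its loss is

$$
\kappa(C)=\max_{\beta\ne0}\frac{\|C\beta\|_{\infty,2}}{R^\circ(\beta)} .
$$

It is *diagonal* if $(C\beta)_{ti}=c_{ti}\beta_i$ for some coefficients $c_{ti}$.

Our lower bounds hold for a wider class of rules.

**Definition 3.2 (Local test).** A test of radius $k$ decides, for each $t$, whether to flag group $t$. The decision may depend arbitrarily on the system, but on $\beta$ only through $\beta_{B_k(t)}$. The test has loss at most $K$ if

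- some group is flagged whenever $R^\circ(\beta)>1$;
- no group is flagged whenever $R^\circ(\beta)\le1/K$.

All the rules in Section 1.1 read only $\beta_{G_t}$. The best test of radius $k$ is governed by

$$
\kappa_k=\max_{\beta\ne0}\frac{R^\circ(\beta)}{\max_tR^\circ(\beta_{B_k(t)})}\ \ge1. \tag{3.1}
$$

**Lemma 3.3.** *The smallest loss of a test of radius $k$ is $\kappa_k$. Every linear certificate $C$ can be replaced by a diagonal one with no larger loss, and $\kappa(C)\ge\kappa_0$.*

*Proof.* Flagging $t$ when $R^\circ(\beta_{B_k(t)})>1/\kappa_k$ gives loss at most $\kappa_k$, by (3.1) and monotonicity of $R^\circ$.

Conversely, take a test with loss at most $K$, and let $R^\circ(\beta)>1$. Some $t$ is flagged. The same $t$ is flagged on the input $\beta_{B_k(t)}$, so $R^\circ(\beta_{B_k(t)})>1/K$. Rescaling $\beta$ so that $R^\circ(\beta)\downarrow1$ gives $\kappa_k\le K$.

For $\sigma\in\{\pm1\}^n$, define $(C^\sigma\beta)_{ti}=\sigma_i\,(C(\sigma\odot\beta))_{ti}$. Each $C^\sigma$ is a linear certificate with loss $\kappa(C)$. Their average $\bar C$ is diagonal and has loss at most $\kappa(C)$. Flagging $t$ when $\|(\bar C\beta)_t\|>1$ is a test of radius zero with loss at most $\kappa(\bar C)$. ∎

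### 3.2 The OGN certificate: the exact worst case

In [2], the blocks of the OGN certificate on the zero groups are those of

$$
C^\dagger=L(L^\top L)^{-1},\qquad c^\dagger_{ti}=\frac{w_t}{\sum_{s\ni i}w_s^2},
$$

formed for the system consisting of the zero groups alone. It is therefore enough to study $C^\dagger$ on an arbitrary system.

**Proposition 3.4.** *There holds $\kappa(C^\dagger)\le(1+\sqrt N)/2$. Any $N$ groups with a common coordinate admit weights for which equality holds.*

*Proof.* Let $\beta=L^\top u$ with $\|u\|_{\infty,2}\le1$. Then $C^\dagger\beta=Pu$, where $P$ is the orthogonal projection onto the range of $L$. Since $2P-\mathrm{Id}$ is an isometry,

$$
\|(Pu)_t\|\le\tfrac12\big(\|u_t\|+\|(2P-\mathrm{Id})u\|\big)\le\tfrac12(1+\sqrt N).
$$

Now let all groups contain coordinate $1$. Take $w_1=1$ and $w_t=1/(\sqrt N+1)$ for $t>1$. Then $r_1=\sqrt N$ and $\sum_tw_t^2=2\sqrt N/(\sqrt N+1)$. The vector $\beta=\sqrt Ne_1$ has dual norm one, and $\|(C^\dagger\beta)_1\|=(1+\sqrt N)/2$. ∎

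There are $2^{n-1}$ distinct groups containing a given coordinate, so the loss can be exponential in $n$. On sliding windows it is much smaller.

**Example 3.5 (Sliding windows).** Let the groups be intervals of equal length with unit weights. Suppose coordinate $i$ lies in $d_i\le d$ of them. By duality,

$$
\kappa(C^\dagger)=\max_t\max_{\|v\|\le1}\sum_s\big\|(v_i/d_i)_{i\in G_s\cap G_t}\big\|.
$$

Each nonempty $G_s\cap G_t$ is a prefix or a suffix of $G_t$. Order the prefixes as $P_1\supseteq P_2\supseteq\cdots$, so that $i\in P_j$ implies $j\le d_i$. By Cauchy–Schwarz they contribute at most

$$
\Big(\sum_{j\le d}\frac1j\Big)^{1/2}\Big(\sum_i\frac{v_i^2}{d_i^2}\sum_{j\le d_i}j\Big)^{1/2}\le\sqrt{1+\ln d}.
$$

The same holds for the suffixes, so $\kappa(C^\dagger)\le2\sqrt{1+\ln d}$. This is consistent with the good performance reported in [2].

### 3.3 The balanced certificate

Fix any $\nu\ge\max_t|B_1(t)|$. The choice $\nu=n$ is always allowed.

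**Definition 3.6 (Balanced certificate).** For $x\in(0,\infty)^n$, let $C_x$ be the diagonal certificate with

$$
c_{ti}=\frac{\pi_{ti}}{\sum_{s\ni i}w_s\pi_{si}},\qquad \pi_{ti}=\frac1{\|x_{G_t}\|}+\frac{r_i}{\sqrt\nu}. \tag{3.2}
$$

We call $x$ and $C_x$ *balanced* if $\mu_i(x)=1$ for every $i$.

The identity $L^\top C_x=\mathrm{Id}$ holds for every positive $x$. The vector $x$ is a parameter that depends only on the system. We compute it by

$$
x_i^{(0)}=1/r_i,\qquad x_i^{(j+1)}=h_i(x^{(j)})^{-1/2}, \tag{3.3}
$$

at a cost of $O(p)$ operations per step. This is the Cohen–Peng iteration for Lewis weights [4], adapted to $R$.

**Lemma 3.7.** *The iterates (3.3) converge to a balanced vector $\bar x$, and $|\ln\mu_i(x^{(j)})|\le2^{-j}\ln\nu$ for all $i$ and $j$.*

The proof is in Appendix A. The two terms of $\pi_{ti}$ correspond to two sets that contain the dual unit ball, a box and an ellipsoid.

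**Lemma 3.8.** *Let $x\in(0,\infty)^n$ and $R^\circ(\beta)\le1$. Then*

$$
|\beta_i|\le r_i\quad(i\in[n]),\qquad \sum_{i\in S}\frac{\beta_i^2}{h_i}\le\mu(S^+)\quad(S\subseteq[n]).
$$

*Proof.* Write $\beta=L^\top u$ with $\|u\|_{\infty,2}\le1$. The first bound follows from $|u_{ti}|\le1$. By Cauchy–Schwarz,

$$
\beta_i^2\le h_i\sum_{t\ni i}w_t\eta_tu_{ti}^2 .
$$

Divide by $h_i$, sum over $i\in S$, and use $\|u_t\|\le1$ and (2.2). ∎

**Theorem 3.9 (Fourth-root bound).** *For every system and every $j\ge0$,*

$$
\kappa(C_{\bar x})\le\nu^{1/4},\qquad \kappa(C_{x^{(j)}})\le\nu^{1/4+3/2^{j+1}}.
$$

*In particular, every overlapping group norm on $\mathbb R^n$ has a linear certificate with loss at most $n^{1/4}$.*

*Proof.* Suppose that $|\ln\mu_i(x)|\le\delta$ for all $i$. Multiplying the numerator and denominator in (3.2) by $x_i/r_i$ gives

$$
c_{ti}=\frac1{D_i}\Big(\frac{x_i}{\eta_tr_i}+\frac{x_i}{\sqrt\nu}\Big),\qquad D_i=\frac{x_ih_i}{r_i}+\frac{r_ix_i}{\sqrt\nu}.
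$$

The factor $r_i$ cancels in the product of the two terms of $D_i$. The arithmetic–geometric mean inequality therefore gives

$$
D_i\ge2\sqrt{\mu_i}\,\nu^{-1/4}\ge2e^{-\delta/2}\nu^{-1/4}.
$$

Let $R^\circ(\beta)\le1$ and fix $t$. Lemma 3.8 gives

$$
\sum_{i\in G_t}\Big(\frac{x_i\beta_i}{\eta_tr_i}\Big)^2\le\sum_{i\in G_t}\frac{x_i^2}{\eta_t^2}=1
$$

and

$$
\sum_{i\in G_t}\frac{x_i^2\beta_i^2}{\nu}=\frac1\nu\sum_{i\in G_t}\mu_i\frac{\beta_i^2}{h_i}\le\frac{e^\delta\,\mu(B_1(t))}{\nu}\le e^{2\delta}.
$$

By the triangle inequality,

$$
\|(C_x\beta)_t\|\le\frac{1+e^\delta}{2e^{-\delta/2}\nu^{-1/4}}\le e^{3\delta/2}\nu^{1/4}.
$$

By Lemma 3.7 we may take $\delta=0$ for $\bar x$ and $\delta=2^{-j}\ln\nu$ for $x^{(j)}$. ∎

For $0<\varepsilon\le1$, the loss is thus at most $(1+\varepsilon)\nu^{1/4}$ as soon as $2^j\ge3\varepsilon^{-1}\ln\nu$.

**Example 3.10 (Sparse group LASSO).** Take the group $[n]$ and all singletons, with unit weights. On the dual unit ball, the maximum of $\|\beta\|$ is $1+\sqrt n$ and the maximum of $|\beta_i|$ is $2$. The OGN and proportional certificates both have $c_{ti}=1/2$, so both lose $(1+\sqrt n)/2$.

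Put $\nu=n$ and $a=n^{-1/2}$. Then $\bar x_i=1/(1+a)$, and the balanced coefficient of the large group is $a(3+a)/(1+6a+a^2)$. Multiplying it by $1+1/a$ gives at most $3$, and the singleton blocks are at most $2$. Hence $\kappa(C_{\bar x})\le3$ for every $n$.

### 3.4 Optimality

Let $\mathsf K_{\rm lin}(n)$ and $\mathsf K_k(n)$ be the suprema of $\min_C\kappa(C)$ and of $\kappa_k$ over all systems on $n$ coordinates. Adding a new coordinate as a singleton group cannot decrease (3.1), so $\mathsf K_k(n)$ is nondecreasing in $n$.

**Theorem 3.11 (Sharp constant).** *If $n=q^2+q+1$ with $q$ a prime power, then*

$$
n^{1/4}-n^{-1/4}\le\mathsf K_0(n)\le\mathsf K_{\rm lin}(n)\le n^{1/4}.
$$

*As $n\to\infty$ through all integers, both $\mathsf K_0(n)$ and $\mathsf K_{\rm lin}(n)$ equal $(1-o(1))n^{1/4}$.*

*Proof.* The last two inequalities hold for every $n$, by Lemma 3.3 and Theorem 3.9.

For the first, let the coordinates be the points of a projective plane of order $q$. Let the groups be its $n$ lines, with unit weights. Each line has $q+1$ points, so

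$$
R^\circ(\mathbf 1)\ge n/R(\mathbf 1)=(q+1)^{-1/2}.
$$

Fix a line $t$ and put $u_t=(q+1)^{-1/2}\mathbf 1$. For each other line $s$, let $u_s$ be the indicator of the single point of $G_s\cap G_t$. All blocks have norm one. Each point of $G_t$ lies on $q$ other lines, so

$$
L^\top u=\big(q+(q+1)^{-1/2}\big)\mathbf 1_{G_t}.
$$

Taking $\beta=\mathbf 1$ in (3.1) and using $q+1\ge\sqrt n$, we obtain

$$
\kappa_0\ge\frac q{\sqrt{q+1}}+\frac1{q+1}\ge\sqrt{q+1}-\frac1{\sqrt{q+1}}\ge n^{1/4}-n^{-1/4}.
$$

The asymptotic claim follows from monotonicity, since the ratio of consecutive primes tends to one. ∎

**Remark 3.12 (Worst case and individual systems).** Nonlinear tests of radius zero gain nothing asymptotically in the worst case, but they can gain on a given system. Give the large group in Example 3.10 the weight $w=n^{1/4}$. Then $\kappa_0=1$, because that group sees all of $\beta$.

For a diagonal certificate with loss $\kappa$, write $a_i$ for the coefficients of the large group and $b_i$ for those of the singletons, so that $wa_i+b_i=1$. The vectors $(1+w)e_i$ and $(1+1/w)\mathbf 1$ lie in the dual unit ball. They give $|b_i|\le\kappa/(1+w)$ for all $i$, and $w|a_i|\le\kappa/(1+w)$ for some $i$. Hence every linear certificate loses at least $(1+n^{1/4})/2$ on this system.

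## 4 Local tests for overlapping group sparsity

To pass the fourth-root barrier, a test must read beyond its own group. This section determines the gain from each additional layer.

### 4.1 A local-to-global inequality

**Theorem 4.1.** *For every system, every $k\ge0$ and every $\beta\in\mathbb R^n$,*

$$
R^\circ(\beta)\le n^{1/(2k+4)}\max_tR^\circ(\beta_{B_k(t)}). \tag{4.1}
$$

*Moreover, for every $\alpha>0$,*

$$
\kappa_k\le\cosh(\alpha/2)\big(1+ne^{-\alpha(k+1)}\big). \tag{4.2}
$$

*Proof.* Normalize $R^\circ(\beta)=1$, and define $K\ge1$ by $1/K=\max_tR^\circ(\beta_{B_k(t)})$. Choose $x$ and $u$ attaining the two extrema in (2.1). Then

$$
\sum_tw_t\langle u_t,x_{G_t}\rangle=\langle\beta,x\rangle=1=\sum_tw_t\eta_t,
$$

which forces $u_t=x_{G_t}/\eta_t$ whenever $\eta_t>0$. Consequently $\beta_ix_i=\mu_i$, and $\mu$ is a probability vector. If $f$ is supported in a ball $B_k(t)$, then

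$$
K\sum_i\mu_if_i=K\langle\beta_{B_k(t)},f\odot x\rangle\le R(f\odot x). \tag{4.3}
$$

*Step 1: some group has large mass.* Taking $f=e_i$ gives $K\mu_i\le r_i|x_i|$. Multiply by $\sqrt{\mu_i}$ and sum over $i$. By convexity and Cauchy–Schwarz,

$$
\frac K{\sqrt n}\le K\sum_i\mu_i^{3/2}\le\sum_tw_t\sum_{i\in G_t}|x_i|\sqrt{\mu_i}\le\sum_tw_t\eta_t\sqrt{\mu(G_t)}.
$$

Since $\sum_tw_t\eta_t=1$, some $t$ satisfies $\mu(G_t)\ge K^2/n$. Fix this $t$.

*Step 2: each layer multiplies the mass by at least $K^2$.* For $S\subseteq B_k(t)$, take $f=\mathbf 1_S$ in (4.3). By Cauchy–Schwarz and (2.2),

$$
K\mu(S)\le R(x_S)\le\Big(\sum_{s:\,G_s\cap S\ne\emptyset}w_s\eta_s\Big)^{1/2}\Big(\sum_{s:\,\eta_s>0}\frac{w_s}{\eta_s}\|x_{G_s\cap S}\|^2\Big)^{1/2}\le\sqrt{\mu(S^+)\,\mu(S)}.
$$

Thus $\mu(S^+)\ge K^2\mu(S)$. Applying this to $B_0(t),\dots,B_k(t)$ gives

$$
1\ge\mu(B_{k+1}(t))\ge K^{2k+2}\mu(G_t)\ge K^{2k+4}/n,
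$$

which proves (4.1).

*Step 3: a smooth cutoff.* Let $d(i)$ be the least $j$ with $i\in B_j(t)$, and put $f_i=e^{-\alpha d(i)}$. Put $f_i=0$ if there is no such $j$. On each group, $f$ either vanishes or takes values in an interval $[a,b]$ with $b=e^\alpha a>0$.

For a group $s$ with $\eta_s>0$, let $\mathbb E_s$ denote the average over $G_s$ with weights $x_i^2/\eta_s^2$. From $(f-a)(b-f)\ge0$ we get

$$
2\sqrt{ab\,\mathbb E_sf^2}\le\mathbb E_sf^2+ab\le(a+b)\,\mathbb E_sf.
$$

Hence $\sqrt{\mathbb E_sf^2}\le\cosh(\alpha/2)\,\mathbb E_sf$. Multiplying by $w_s\eta_s$ and summing over $s$ gives

$$
R(f\odot x)\le\cosh(\alpha/2)\sum_i\mu_if_i .
$$

Let $M=\sum_{i\in B_k(t)}\mu_if_i$, so that $M\ge\mu(G_t)\ge1/n$. By (4.3) applied to $f_{B_k(t)}$, and monotonicity of $R$,

$$
KM\le\cosh(\alpha/2)\big(M+e^{-\alpha(k+1)}\big).
$$

Dividing by $M$ proves (4.2). ∎

### 4.2 Matching lower bounds

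**Theorem 4.2.** *For all $n\ge1$ and $k\ge0$,*

$$
\frac{n^{1/(2k+4)}}{\sqrt2\,(k+2)}\le\mathsf K_k(n)\le n^{1/(2k+4)}.
$$

*Proof.* The upper bound is (4.1). Put $q=\lfloor n^{1/(k+2)}\rfloor\ge\frac12n^{1/(k+2)}$. It suffices to prove $\mathsf K_k(n)\ge\sqrt q/(k+2)$. This is trivial for $q=1$, so let $q\ge2$.

Index the coordinates by $[q]^{k+2}$. Let the groups be the fibres, obtained by fixing all indices but one, and give them unit weights. Then $R(\mathbf 1)=(k+2)q^{k+1}\sqrt q$, so $R^\circ(\mathbf 1)\ge\sqrt q/(k+2)$.

Fix a fibre. By symmetry we may take $G_t=\{(a,1,\dots,1):a\in[q]\}$. A point of $B_k(t)$ differs from $1$ in at most $k$ of its last $k+1$ indices, so one of these indices equals $1$. Assign the point to the fibre through it in that direction.

A fibre contains only one point whose varying index equals $1$, so the assignment is injective. Let the block of each fibre be the indicator of its assigned point, or zero if it has none. This shows that $R^\circ(\mathbf 1_{B_k(t)})\le1$. Now take $\beta=\mathbf 1$ in (3.1). ∎

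**Theorem 4.3.** *Let $n\ge64$ and $1/n\le\varepsilon\le1/32$. The least $k$ with $\mathsf K_k(n)\le1+\varepsilon$ satisfies*

$$
k+1=\Theta(\varepsilon^{-1/2}\log n),
$$

*with absolute constants.*

*Proof.* Take $\alpha=\sqrt\varepsilon$ in (4.2). If $k+1\ge\varepsilon^{-1/2}\ln(2n/\varepsilon)$, then

$$
\kappa_k\le e^{\varepsilon/8}(1+\varepsilon/2)\le1+\varepsilon.
$$

This gives the upper bound, since $\ln(2n/\varepsilon)\le\ln(2n^2)$. The lower bound is proved in Appendix B. ∎

**Remark 4.4 (Iterative refinement).** Suppose a certificate is refined using only $L$, $L^\top$, and operations within single groups or coordinates. Each round trip through $L^\top$ and $L$ enlarges the radius by at most one. Theorems 4.2 and 4.3 therefore bound from below the number of iterations needed by any groupwise test built in this way. They do not cover methods that use global sums or linear solves.

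### 4.3 An explicit nonlinear certificate

The optimal test in Lemma 3.3 solves a convex problem on each ball. If locality is not required, the same exponent follows from $k$ thresholding steps.

**Corollary 4.5.** *Given $\beta$ and $k\ge0$, at most $k+1$ balancings and $k$ selections of largest entries produce $u$ with*

$$
L^\top u=\beta,\qquad\|u\|_{\infty,2}\le\sqrt{k+1}\;n^{1/(2k+4)}R^\circ(\beta).
$$

*Proof.* Put $K=n^{1/(2k+4)}$ and $S_0=[n]$. At stage $j<k$, let $x$ be balanced for the system of nonempty sets $G_t\cap S_j$. The dual norm of $\beta_{S_j}$ in that system is at most $R^\circ(\beta)$, so Lemma 3.8 gives

$$
\sum_{i\in S_j}x_i^2\beta_i^2\le|S_j|\,R^\circ(\beta)^2.
$$

Let $S_{j+1}$ consist of the $\lfloor|S_j|/K^2\rfloor$ coordinates of $S_j$ with the largest $x_i|\beta_i|$. Every $i\in S_j\setminus S_{j+1}$ has $x_i|\beta_i|\le KR^\circ(\beta)$. For these $i$, set

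$$
u_{ti}=x_i^2\beta_i/\|x_{G_t\cap S_j}\|.
$$

Equation (1.2) holds at $i$ because $\mu_i=1$. The entries set at this stage have norm at most $KR^\circ(\beta)$ in each block. We stop early if $S_{j+1}$ is empty.

Finally $|S_k|\le n/K^{2k}=K^4$, so Theorem 3.9 handles $S_k$ with the same bound. The stages fill disjoint entries, so their squared norms add. ∎

## 5 Application to adaptive dimension reduction

### 5.1 AdaDROPS with the balanced certificate

For $\mathcal Z\subseteq[N]$, put $U_{\mathcal Z}=\bigcup_{t\in\mathcal Z}G_t$. Let $R_{\mathcal Z}$ be the norm of this subsystem on $\mathbb R^{U_{\mathcal Z}}$. We write $R^\circ_{\mathcal Z}(\beta)$ for its dual norm at $\beta_{U_{\mathcal Z}}$. Below is the scheme of [2] with exact restricted solves, an empty initial working set, and a strict threshold.

> **Algorithm 1.** Start from $\mathcal Z=[N]$ and repeat:
>
> 1. Compute a minimizer $\tilde x$ of (1.1) subject to $x_{U_{\mathcal Z}}=0$. Put $\beta=A^\top(y-A\tilde x)/\lambda$.
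> 2. Compute $u=C_{\mathcal Z}\beta_{U_{\mathcal Z}}$, where $C_{\mathcal Z}$ is a diagonal certificate for $R_{\mathcal Z}$.
> 3. If $\|u_t\|\le1$ for all $t\in\mathcal Z$, return $\tilde x$ and the working set $\bar{\mathcal I}=[N]\setminus\mathcal Z$. Otherwise remove from $\mathcal Z$ one or more groups with $\|u_t\|>1$.

**Proposition 5.1.** *Suppose that every $C_{\mathcal Z}$ has loss at most $K$. For balanced certificates one can take $K=n^{1/4}$.*

*(a) Algorithm 1 terminates and returns a solution of (1.1).*

*(b) If $\mathcal Z'\subseteq\mathcal Z$ and $R^\circ_{\mathcal Z'}(\beta)\le1/K$ in some round, then no group of $\mathcal Z'$ is removed in that round.*

*(c) Let $A=\mathrm{Id}$, and let $\mathcal I(\lambda)$ be the set of nonzero groups of the solution at $\lambda$. Then*

$$
\mathcal I(\lambda)\subseteq\bar{\mathcal I}\subseteq\mathcal I(\lambda/K).
$$

*Proof.* (a) Every round but the last shrinks $\mathcal Z$. In the last round put $U=U_{\mathcal Z}$ and $E=[n]\setminus U$. Restricted optimality gives $\langle\beta,x_E\rangle\le R(x_E)$ for all $x$, with equality at $\tilde x$. The stopping condition gives $\langle\beta,x_U\rangle\le R_{\mathcal Z}(x_U)$. The groups in $\mathcal Z$ do not meet $E$, so $R(x_E)+R_{\mathcal Z}(x_U)\le R(x)$. Hence $R^\circ(\beta)\le1$ and $\langle\beta,\tilde x\rangle=R(\tilde x)$.

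(b) Put $\beta'=\beta_{U_{\mathcal Z'}}$. Extending a splitting for $\mathcal Z'$ by zero shows that $R^\circ_{\mathcal Z}(\beta')\le1/K$. Since $C_{\mathcal Z}$ is diagonal, $u_t=(C_{\mathcal Z}\beta')_t$ for $t\in\mathcal Z'$. These blocks have norm at most one.

(c) The first inclusion follows from (a). Let $x'$ be the solution at $\lambda/K$, and let $\mathcal Z'$ be its set of zero groups. Optimality gives $K(y-x')/\lambda=L^\top u'$, where $\|u'\|_{\infty,2}\le1$ and $u'_t=x'_{G_t}/\|x'_{G_t}\|$ for $t\notin\mathcal Z'$. Both $x'$ and these blocks vanish on $U_{\mathcal Z'}$, so $R^\circ_{\mathcal Z'}(y/\lambda)\le1/K$.

As long as $\mathcal Z'\subseteq\mathcal Z$, we have $\beta=y/\lambda$ on $U_{\mathcal Z'}$. By (b) and induction, no group of $\mathcal Z'$ is ever removed. ∎

**Remark 5.2 (Tightness).** The factor in (c) is asymptotically optimal. Take any rule of radius zero that flags a group whenever $R^\circ(\beta)>1$, and let $K<\kappa_0$. By Lemma 3.3, it flags a group for some $\beta$ with $R^\circ(\beta)\le1/K$. For $y=\lambda\beta$, the working set becomes nonempty although $\mathcal I(\lambda/K)=\emptyset$. On a projective plane this happens for every $K<n^{1/4}-n^{-1/4}$.

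### 5.2 Related work

**Earlier guarantees [6, 7].** Proportional splitting has loss at most $\sqrt n$, by the first bound in Lemma 3.8. Example 3.10 shows that this order is attained. Also, $LC^\top$ is a projection of $(\mathbb R^p,\sum_t\|\cdot_t\|)$ onto the range of $L$, and its norm is $\kappa(C)$. The Kadec–Snobar theorem [7], that every $n$-dimensional subspace admits a projection of norm at most $\sqrt n$, again gives $\sqrt n$. Theorem 3.11 halves the exponent for these subspaces and identifies the constant. The analogous question for network flows is oblivious routing [13].

**Separable relaxation [12].** Qi and Li replace $R$ by a larger, nonoverlapping norm. Its dual norm bounds $R^\circ$ from below, so it cannot certify that $R^\circ(\beta)\le1$.

**Balancing [4, 9, 11].** The existence of a balanced vector is a case of Lozanovskii's factorization [11], and is close to Lewis's change of density [9]. The contraction argument in Appendix A is that of [4]. The new step is formula (3.2), which combines this scaling with proportional splitting so that $r_i$ cancels.

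**Locality [1, 3, 10, 14].** Ball growing [1], exponential test functions [3] and lower bounds from graphs of large girth [10] are classical techniques. Su and Vu [14] study the local detection of dense subgraphs, a related problem on graphs. We know of no earlier bounds of the form given in Section 4 for overlapping group norms.

## 6 Conclusion

The optimal worst-case loss of a linear certificate is $(1-o(1))n^{1/4}$. An explicit formula attains it, and no test confined to single groups does better asymptotically. Reading $k$ further layers lowers the exponent to exactly $1/(2k+4)$.

These are worst-case results. We have not compared the certificates numerically, and Example 3.5 shows that the OGN certificate is already good on sliding windows. We leave open whether projective planes are exact maximizers for finite $n$, and whether the splitting itself can be computed within radius $k$ with loss $O(n^{1/(2k+4)})$.

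## Appendix A. Proof of Lemma 3.7

Define $T(x)_i=h_i(x)^{-1/2}$ on $(0,\infty)^n$. This map is order preserving and satisfies $T(ax)=\sqrt a\,T(x)$ for $a>0$. It is therefore a $\frac12$-contraction for the complete metric

$$
\rho(x,x')=\max_i|\ln(x_i/x'_i)|.
$$

So the iterates converge to a fixed point, and a fixed point is balanced. Moreover,

$$
\max_i|\ln\mu_i(x)|=2\rho(x,Tx),
$$

and each step of (3.3) at least halves this quantity.

It remains to bound the masses at $x=x^{(0)}$. Since $x_i\le\eta_t$ for $t\ni i$, we have $\mu_i\le x_ir_i=1$. By Cauchy–Schwarz and (2.2),

$$
r_i^2\le h_i\sum_{t\ni i}w_t\eta_t\le h_i\,\mu(\{i\}^+)\le h_i\nu,
$$

because $\{i\}^+\subseteq B_1(t)$ for any $t\ni i$. Hence $\mu_i=h_i/r_i^2\ge1/\nu$. ∎

## Appendix B. Lower bound in Theorem 4.3

We use the theorem of Erdős and Sachs [5]: for every $g\ge3$ there is a cubic graph of girth at least $g$ on at most $2^{g+1}$ vertices. Put

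$$
g=\lfloor\tfrac12\log_2n\rfloor\ge3,\qquad\ell=\lfloor(32\varepsilon)^{-1/2}\rfloor\ge1.
$$

Replace each edge of such a graph by a path of $\ell$ edges. The coordinates are the edges of the new graph. Their number is at most $3\ell2^g\le n$, since $\ell\le\sqrt{n/32}$. Each vertex $v$ defines the group of edges incident to it, with weight $w_v=\sqrt{\deg v}$. Then $R(\mathbf 1)$ is twice the number of edges, so $R^\circ(\mathbf 1)\ge1/2$.

Suppose that $2k+2<g\ell$, and fix a vertex $v$. The ball $B_k(v)$ consists of the edges with an endpoint within distance $k$ of $v$. By the girth condition it is a tree, which we orient away from $v$.

Put $\gamma=1/(16\ell^2)$. If an oriented edge $e$ is the $j$-th edge of its path, counted in its own direction, put

$$
a_e=\gamma(\ell+j)\le2\gamma\ell.
$$

Give the share $\frac12+a_e$ of $e$ to its head and the share $\frac12-a_e$ to its tail. Let $u_{ze}$ be the share of vertex $z$ divided by $w_z$, and let $u$ vanish on the other edges. Then $L^\top u=\mathbf 1_{B_k(v)}$.

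Consider an interior vertex $z\ne v$ of the tree. The incoming value of $a$ minus the sum of the outgoing values is $-\gamma$ if $\deg z=2$, and $-2\gamma$ if $\deg z=3$. Expanding the squares gives, in both cases,

$$
\|u_z\|^2\le\frac14-\frac\gamma2+4\gamma^2\ell^2=\frac{1-\gamma}4.
$$

At a leaf the outgoing terms are absent, so the same bound holds. At the root all shares lie in $[0,\frac12-\gamma]$, and the bound holds again.

Hence $R^\circ(\mathbf 1_{B_k(v)})\le\frac12\sqrt{1-\gamma}$ for every $v$, and

$$
\kappa_k\ge(1-\gamma)^{-1/2}>1+\frac1{32\ell^2}\ge1+\varepsilon.
$$

So $\mathsf K_k(n)\le1+\varepsilon$ forces $k+1\ge g\ell/2=\Omega(\varepsilon^{-1/2}\log n)$. ∎
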